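\documentclass[a4paper,10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\hX}{\hat{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Daff}{\Delta^{\mathrm{aff}}}

\title{\LARGE\bf Routing Games with Convex Costs:\\ When Is the Convergence of Atomic to Nonatomic Uniform?}
\author{Claude}
\date{Autonomous unpublished manuscript}

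\begin{document}
\maketitle

\begin{abstract}
The usual bounds on the distance between Nash and Wardrop loads in splittable routing games vanish with the weight $\mu$ of the largest player, but they depend on the slopes of the costs. We determine when the convergence is uniform over all differentiable, convex, strictly increasing link costs, for players without individual utilities. Take any family of compact convex feasibility sets in $[0,1]^T$, in each of which any single link can be avoided. Then the worst-case gap on a link is either at most $T\mu$, or bounded away from zero already for affine costs. The first case holds if and only if, up to scaling, the sets are products of common $0/1$ polytopes satisfying one condition on pairs of links and one on triples. For an acyclic network with one origin, one destination, at least two routes and unit demand, there are exactly three behaviors. The worst-case gap is asymptotic to $\mu$ on series-parallel networks, is asymptotic to $2\mu$ on the other series compositions of ladders with series-parallel rungs, and is at least $1/2$ for every $\mu$ on all remaining networks.
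\end{abstract}

\section{Introduction}

\textbf{Motivation.} When all the users of a network are small, their Nash equilibrium is commonly replaced by a Wardrop equilibrium. Haurie and Marcotte \cite{HM} justified this for fixed costs. Jacquot and Wan \cite{JW} made it quantitative in a very general model, where each player has her own convex set of load profiles on $T$ links. Without utilities, their bound on the distance between the two aggregate loads is of order $\sqrt{\mu C/c_0}$. Here $\mu$ is the largest weight, and $c_0$ and $C$ bound the slopes of the costs from below and from above.

The ratio $C/c_0$ is often large or infinite. A nearly saturated link is steep, an uncongested link is flat, and the cost $1+X^4$ has $c_0=0$. One would like to know when small players are enough, whatever the costs. There is a real obstacle. Atomic players share a steep link according to their sizes, whereas Wardrop prices give it to those who gain most from it. This difference can displace a constant fraction of the traffic on the other links. We identify the feasibility sets and the networks on which it cannot.

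\textbf{Main results.} We consider players of total weight $1$ without individual utilities, and common link costs that are differentiable, convex and strictly increasing. Let $\Delta(\mu)$ be the largest difference between the Nash and Wardrop loads of a link, over all such costs and all populations with weights at most $\mu$.

Theorem~\ref{thm:main} treats any family of compact convex feasibility sets in $[0,1]^T$ in which each link can be avoided. Either $\Delta(\mu)\le T\mu$, or $\Delta(\mu)$ does not tend to zero, even for affine costs. The first case is characterized by explicit conditions on pairs and triples of links. In particular, no intermediate rate occurs.

Theorem~\ref{thm:net} treats acyclic networks with one origin, one destination and at least two routes:
\begin{center}
\begin{tabular}{ll}
series-parallel networks: & $\mu/(1+2\mu)\le\Delta(\mu)\le\mu$,\\
other series compositions of ladders: & $2\mu/(1+2\mu)\le\Delta(\mu)\le2\mu$,\\
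all other networks: & $\Delta(\mu)\ge1/2$.
\end{tabular}
\end{center}
The ladders of Definition~\ref{def:ladder} include the Wheatstone (Braess) network. Thus, on a series-parallel network of any size, the Wardrop model predicts each load to within the weight of the largest player. On the Wheatstone network with one added direct link, its error can approach half of the total demand, however small the players are. These statements concern loads, not the costs paid.

\textbf{Related work.} The convergence theorem of \cite{HM} was extended to unequal players by Wan \cite{Wan}, and to heterogeneous feasibility sets in \cite{JW,JW2}. Paccagnan et al.\ \cite{Pac} give rates for aggregative games, and Cominetti et al.\ \cite{CSSS} for unsplittable players. In these works the costs are fixed, or their constants enter the bounds. We know of no earlier characterization of uniform convergence.

Structural characterizations are known for Braess's paradox \cite{Mil} and for uniqueness of the atomic equilibrium \cite{RS,BFHH}. Uniqueness is also tied to polymatroids \cite{HT,Har}. Our class is different: it excludes very simple matroids and contains all order polytopes.

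We borrow several ideas. Larger players carry more flow on every link of a parallel network \cite{ORS} or of a series-parallel one \cite{BFH}; Lemma~\ref{lem:nest} extends this nesting property. Decomposing a difference of solutions into moves of consistent signs is the method of proximity theorems \cite{CGST,HS}. Our crossing relation is the incompatibility of splits \cite{Bun}, and decomposing along its connected components is standard in phylogenetics \cite{GB}.

\textbf{Structure.} Section~\ref{sec:model} defines the games and states the characterization. Sections~\ref{sec:suff} and~\ref{sec:nec} prove its two directions. Section~\ref{sec:net} classifies networks.

\textbf{Notation.} The links are $\T=\{1,\dots,T\}$. We write $x_S$ for the restriction of a vector to a set $S$ of links, and $\one$ for a vector of ones. The word \emph{edge} is reserved for one-dimensional faces of polytopes.

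\section{Splittable Routing and the Uniform Gap}\label{sec:model}

\subsection{Atomic and Nonatomic Games}

\begin{definition}\textbf{Game on a family of shapes.}
A \emph{shape} is a nonempty compact convex set $K\subset[0,1]^T$. A game on a nonempty family $\K$ of shapes has finitely many players, with weights $w_i>0$ summing to $1$ and shapes $K_i\in\K$, and has costs $c_t:\R_+\to\R$. Player $i$ chooses $x_i\in w_iK_i$ and pays $\sum_tx_{i,t}c_t(X_t)$, where $X=\sum_jx_j$. In the associated nonatomic game, she is replaced by a mass $w_i$ of infinitesimal players with feasibility set $K_i$.
\end{definition}

This is the model of \cite{JW} with no utilities and no approximation error on the feasibility sets. The following assumption holds throughout.

\begin{assumption}\textbf{Convex costs.}\label{as:cost}
Each $c_t$ is differentiable, convex and strictly increasing.
\end{assumption}

We use the standard variational descriptions of equilibria \cite{Ros,JW}. Nash equilibria (NE) exist. A profile $(x_i)$ with load $\hX$ is an NE if and only if each $x_i$ minimizes $\ip{m_i}{\cdot}$ on $w_iK_i$, where
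\[
m_{i,t}:=c_t(\hX_t)+x_{i,t}\,c_t'(\hX_t).
\]
All Wardrop equilibria have the same load $X^*$. It is the minimizer of $\sum_t\int_0^{X_t}c_t$ on $\sum_iw_iK_i$, and it minimizes $\ip{c(X^*)}{\cdot}$ on this set.

Convexity, and the fact that $c_t'>0$ on $(0,\infty)$, give
\begin{gather}
c_t(\hX_t)\le m_{i,t}\le c_t(\hX_t+x_{i,t}),\label{eq:box}\\
\sgn(m_{i,t}-m_{j,t})=\sgn(x_{i,t}-x_{j,t}).\label{eq:sign}
\end{gather}

\begin{definition}\textbf{Uniform gap.}
For $0<\mu\le1$, $\Delta_\K(\mu)$ is the supremum of $\|\hX-X^*\|_\infty$ over all games on $\K$ with $\max_iw_i\le\mu$ and all their NE. The supremum restricted to affine costs is $\Daff_\K(\mu)$.
\end{definition}

Both functions are nondecreasing in $\mu$. Multiplying coordinate $t$ of all shapes by $\beta>0$ amounts to replacing $c_t(X)$ by $\beta c_t(\beta X)$, so it changes the gaps only by a bounded factor.

\subsection{The Characterization}

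\begin{assumption}\textbf{Avoidable links.}\label{as:avoid}
For all $K\in\K$ and $t\in\T$, $\min_{x\in K}x_t=0$.
\end{assumption}

A coordinate that is constant on a shape may first be set to zero, since it only shifts the argument of $c_t$. The assumption therefore excludes only loads that vary but cannot vanish.

Let $V\subset\{0,1\}^E$ be a set of \emph{strategies} on a set $E$ of links. The \emph{patterns} of two links $a,b$ are the values of $(v_a,v_b)$ for $v\in V$. The links \emph{cross} if all four patterns occur. They are \emph{exclusive} if $(1,1)$ is missing, and \emph{covering} if $(0,0)$ is missing. An edge $[u,v]$ of $\conv V$ \emph{trades} $a$ and $b$ if $(v_a-u_a)(v_b-u_b)<0$.

\begin{definition}\textbf{Tame set.}
A set $V\subset\{0,1\}^E$ with no constant coordinate is \emph{tame} if:
\begin{enumerate}[label=\textup{(C\arabic*)},nosep]
\item no edge of $\conv V$ trades two crossing links;
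\item whenever $a,a'$ are covering and $b$ crosses both, every strategy that uses $a$ and $a'$ also uses $b$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:cost} and~\ref{as:avoid}, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $\Delta_\K(\mu)\le T\mu$ for all $\mu$.
\item $\Daff_\K(\mu)\to0$ as $\mu\to0$.
\item There are disjoint sets $E_1,\dots,E_r\subset\T$, tame sets $V_k\subset\{0,1\}^{E_k}$ and a positive diagonal matrix $B$ such that every $K\in\K$ has the form
\[
K=B\,(\lambda_1\conv V_1\times\dots\times\lambda_r\conv V_r\times\{0\}),\qquad\lambda_k=\lambda_k(K)\ge0 .
\]
\end{enumerate}
\end{theorem}

\begin{example}
Among sets with no constant coordinate, those without crossing links are tame. So are those closed under coordinatewise minimum and maximum, which describe precedence constraints: they contain $0$, and their edges join comparable strategies.
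\end{example}

\begin{example}
Uniform convergence fails in each of the following cases, all of the type of \cite[Example~1]{JW}.
\begin{itemize}[nosep]
\item The shape $\{x\in\R_+^3:\sum_tx_t=1,\ x_1\le1/2\}$: the coordinate $x_2$ takes three values at the vertices.
\item The shape $\{x\in[0,1]^4:\sum_tx_t=2\}$: it violates \textup{(C1)}.
\item Two classes of players splitting a demand over links $\{1,2\}$ and $\{2,3\}$ respectively: their factors overlap.
\end{itemize}
So the dependence on the costs cannot be removed from the bound of \cite{JW}.
\end{example}

\section{Uniform Convergence for Tame Sets}\label{sec:suff}

\subsection{Recombining Strategies}

In this subsection $V$ only has to satisfy (C1), and it may have constant coordinates.

Let $u,v\in V$ and $d=v-u$. In the support of $d$, join two links if they have opposite signs and do not cross. Such links are exclusive or covering. Let $A_0$ and $B_0$ be the sets of isolated links with sign $+1$ and $-1$. The \emph{blocks} of $(u,v)$ are the connected components with at least two links, together with $A_0$ and $B_0$ when these are nonempty.

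\begin{lemma}\textbf{Blocks.}\label{lem:block}
\textup{(a)} Flipping any union of blocks in $u$ gives a strategy. \textup{(b)} Links in different blocks cross. \textup{(c)} Links of opposite signs in the same block do not cross.
\end{lemma}

\begin{proof}
Consider the face of $\conv V$ on which the coordinates outside the support of $d$ agree with $u$. Write $d=\sum_h\lambda_he^h$, where $\lambda_h>0$ and the $u+e^h$ are neighbors of $u$ in this face. Each $e^h$ is the restriction of $d$ to a set $S_h$, and $\sum_{h:\,t\in S_h}\lambda_h=1$ whenever $d_t\ne0$.

Let $a,b$ be joined, with $d_a=1$. If they are exclusive, $a\in S_h$ implies $b\in S_h$. If they are covering, the converse holds. Both links have total weight $1$, so in either case the implication is an equivalence. Hence $S_h$ is a union of connected components. If it contains both signs, (C1) joins all its pairs of opposite signs, so it is a single component, which is complete bipartite. Otherwise it lies in $A_0$ or in $B_0$. As the $S_h$ cover the support of $d$, this proves (c).

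It also shows that any link can be flipped in $u$ together with a union of components inside its own block. This flip deletes these components from the graph and leaves the others unchanged. Repeating it gives (a), and (a) implies (b).
\end{proof}

A \emph{recombination} of $(u,v)$ flips the same union of blocks in both strategies. It preserves $u+v$ and reverses the sign of $d$ on these blocks. It is \emph{aligned} if one of the two new strategies uses all of $A_0\cup B_0$. A set $U\subset V$ is \emph{closed} if it is stable under aligned recombinations. The vertex set of a face is stable under all recombinations.

\begin{lemma}\textbf{Coupling.}\label{lem:couple}
Let $U,U'$ be closed, $y\in\conv U$ and $y'\in\conv U'$. There is a random pair $(u,v)\in U\times U'$ with mean $(y,y')$ such that every nonzero $v_t-u_t$ has the sign of $y'_t-y_t$. In particular $\Pr(u_t\ne v_t)=|y'_t-y_t|$.
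\end{lemma}

\begin{proof}
Among the laws with mean $(y,y')$, take one that minimizes $\mathbb E\|u-v\|_2^2$. We must show that no $v_t-u_t$ takes both signs. Otherwise there are pairs $(u,v)$ and $(u',v')$ in the support such that $d=u'-u$ and $e=v'-v$ satisfy $d_te_t=-1$. We have
\[
\|u-v\|_2^2+\|u'-v'\|_2^2=\tfrac12\|u+u'-v-v'\|_2^2+\tfrac12\|d-e\|_2^2 .
\]
Call a link \emph{common} if it is in the supports of both $d$ and $e$. We find aligned recombinations of $(u,u')$ and of $(v,v')$ after which $d=e$ on all common links. This strictly decreases $\|d-e\|_2$ and contradicts minimality.

Call a block \emph{uniform} if its common links all have the same sign. Make the blocks $A_0,B_0$ of both pairs positive. Make every other uniform block positive on its common links.

Let $J$ be a nonuniform block, say of $d$, and let $a,b\in J$ be common links with $d_ad_b=-1$. They do not cross, so they lie in the same block of $e$. Also $e_ae_b=-1$, since otherwise $u,u',v,v'$ would show all four patterns. Thus all common links of $J$ lie in one nonuniform block $J'$ of $e$, and on them $e=d$ or $e=-d$. By symmetry $J$ and $J'$ have the same common links, and we choose their signs so that they agree. Every common link lies in two uniform blocks or in such a pair $J,J'$.
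\end{proof}

\begin{lemma}\textbf{Nesting.}\label{lem:nest}
Let $W\subset\{0,1\}^E$ be such that no edge of $\conv W$ trades links that cross in $W\cup\{0\}$. Let $\omega\ge\omega'>0$. Suppose that $z$ minimizes $\ip m\cdot$ on $\omega\conv W$, that $z'$ minimizes $\ip{m'}\cdot$ on $\omega'\conv W$, and that $\sgn(m_t-m'_t)=\sgn(z_t-z'_t)$ for all $t$. Then $z-z'\in(\omega-\omega')\conv W$. In particular $z'\le z$, and every face of $\conv W$ that contains $z/\omega$ contains $z'/\omega'$.
\end{lemma}

\begin{proof}
The pyramid with vertices $(W\times\{1\})\cup\{0\}$ satisfies (C1), since the edges at its apex $0$ trade nothing. Let $U$ consist of the base vertices that minimize $m$. Let $U'$ consist of the apex and the base vertices that minimize $m'$. Both are vertex sets of faces. Apply Lemma~\ref{lem:couple} to $y=(z/\omega,1)$ and $y'=(z'/\omega,\omega'/\omega)$.

If $v$ is not the apex, optimality gives $\ip{m-m'}{(u-v)_E}\le0$. Each nonzero $u_t-v_t$ has the sign of $m_t-m_t'$, so $u=v$. Therefore $(z-z')/\omega=\mathbb E[u_E\,;\,v=0]$, and $\Pr(v=0)=1-\omega'/\omega$.
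\end{proof}

\subsection{Components of the Crossing Relation}

Now let $V$ be tame. By a \emph{component} we mean a connected component $C$ of the crossing relation with at least two links. A strategy is \emph{interior} to $C$ if $v_C\notin\{0,\one\}$. Let $I_C$ be the set of these strategies; it is nonempty.

\begin{lemma}\label{lem:comp}
\textup{(a)} All strategies of $I_C$ agree outside $C$.

\textup{(b)} Suppose that $C$ contains a covering pair that is not exclusive. Then some strategy has $v_C=\one$, and every covering pair $s,s'$ in $C$ satisfies $v_s+v_{s'}=1$ on $I_C$.
\end{lemma}

\begin{proof}
We first prove the following fact.
\begin{quote}
$(\ast)$ If $a$ and $b$ cross, $(\epsilon,\alpha)$ is a missing pattern of $(s,a)$, and $(\epsilon',\alpha')$ is a missing pattern of $(s,b)$, then $(\epsilon,\alpha)=(\epsilon',\alpha')$.
\end{quote}
Take $v$ with $(v_a,v_b)=(\alpha,\alpha')$. Then $v_s\ne\epsilon$ and $v_s\ne\epsilon'$, so $\epsilon=\epsilon'$. Take $u$ with $u_s=\epsilon$. It differs from $v$ on $s$, $a$ and $b$, and these links lie in one block by Lemma~\ref{lem:block}(b). Lemma~\ref{lem:block}(c) then gives $\alpha=\alpha'$.

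(a) Let $s\notin C$. By $(\ast)$ and connectedness, the same pattern $(\epsilon,\alpha)$ is missing for all pairs $(s,a)$ with $a\in C$. So $v_s=\epsilon$ forces $v_C\in\{0,\one\}$, and $v_s=1-\epsilon$ on $I_C$.

(b) Choose a covering, nonexclusive pair $a,a'$ in $C$ at minimal distance for the crossing relation. Let $b$ follow $a'$ on a shortest path to $a$. Then $b$ crosses $a$, for otherwise $(\ast)$ would make $a,b$ a closer pair of the same kind. So the set $R$ of links crossing both $a$ and $a'$ contains $b$. Put
\[
Q=E\setminus R,\qquad N=\{v:v_a=0\},\qquad N'=\{v:v_{a'}=0\},\qquad M=N\sqcup N'\ne V.
\]

Let $v\in N$ and $v'\in N'$. The links $a,a'$ have opposite signs and lie in one block of $(v,v')$. By Lemma~\ref{lem:block}(b,c), this block consists exactly of the links of $Q$ on which $v$ and $v'$ differ. So the $Q$-parts of $v$ and $v'$ can be exchanged. Doing this twice handles two strategies of $N$, or two of $N'$. Hence $M$ is a product $M_Q\times M_R$. In particular, each link of $Q$ that varies on $M$ crosses each link of $R$.

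We claim that a link $t$ that varies on $M$ equals $1$ outside $M$. For $t\in R$ this is (C2). Let $t\in Q$, and suppose that $u\notin M$ and $u_t=0$. Note that $u_a=u_{a'}=u_b=1$. Assume first that $v_t=1$ for some $v\in N$; by the product structure we may take $v_b=0$. In the pair $(u,v)$, the links $a$ and $b$ share a block, since otherwise flipping the block of $b$ in $u$ would violate (C2). The link $t$ crosses $b$ and has the opposite sign, so it is in another block. Hence $t$ crosses $a$. Likewise, if $t$ takes the value $1$ on $N'$, it crosses $a'$.

Since $t\in Q$, we may thus assume that $t$ vanishes on $N'$. It then equals $1$ at some $v\in N$, and it crosses $a$. But for $v'\in N'$, the links $t$ and $a$ have opposite signs in the same block of $(v,v')$. This contradiction proves the claim.

By the claim, a link that is constant on $M$ crosses no link that varies on $M$. So $C$ is the set of links that vary on $M$, we have $v_C=\one$ outside $M$, and $I_C=M$.

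Finally, a covering pair $s,s'$ in $C$ does not cross, so it lies in $Q$ or in $R$. Take a link $t\in C$ in the other set; it crosses both $s$ and $s'$. If some $v\in M$ had $v_s=v_{s'}=1$, we could choose it with $v_t=0$, contradicting (C2).
\end{proof}

We write $V_C$ for the set of all strategies that agree with those of $I_C$ outside $C$. It is the vertex set of a face.

\subsection{The Bound on the Loads}

Consider an NE of a game with feasibility sets $w_i\conv V$, where $V$ is tame and $w_i\le\mu$. Here the total weight $w=\sum_iw_i$ may be arbitrary. Define
\[
\rho(d):=\sum_{t:\,d_t>0}c_t(\hX_t+\mu)\,d_t+\sum_{t:\,d_t<0}c_t(\hX_t)\,d_t .
\]
This function is additive over disjoint supports, and $\rho(d)\ge\ip{m_i}d$ for every $i$ by \eqref{eq:box}. A strategy $v$ is \emph{acceptable} if $\rho(v'-v)\ge0$ for all $v'\in V$.

\begin{proposition}\label{prop:closed}
There is a closed set $U$ of acceptable strategies with $\hX/w\in\conv U$.
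\end{proposition}

\begin{proof}
Let $G_i$ be the vertex set of the smallest face containing $x_i/w_i$. Its elements minimize $\ip{m_i}\cdot$ on $V$, so they are acceptable.

\emph{Step 1: definition of $U$.} Call a component $C$ \emph{full} if some strategy has $v_C=\one$. A full component contains no exclusive pair. Its \emph{switches} are the connected components, with at least two links, of the covering relation on $C$. Let $L_C$ be the set of its remaining links. The \emph{parts} of $C$ are its switches and $L_C$. The \emph{states} of a part $P$ are the vectors $v_P$ with $v\in I_C$.

By Lemma~\ref{lem:comp}(b), a switch has two states, which are complementary. The blocks of two interior strategies are therefore the switches on which they differ, together with $A_0,B_0\subset L_C$. If $C$ has a switch, Lemma~\ref{lem:block}(a) shows that $I_C$ is the product of the sets of states of the parts; all other strategies then have $v_C=\one$.

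For each $i$, choose a law $\pi_i$ on $V$ with mean $x_i/w_i$ that maximizes $\mathbb E\sum_{C\text{ full}}\|v_{L_C}\|_1^2$. Its support lies in $G_i$. Player $i$ \emph{uses} a state if it occurs in an interior strategy of this support. Let $U_C$ be the set of interior strategies in which the state of every part is used by some player. Put
\[
U:=\Big(\bigcup_iG_i\setminus\bigcup_{C\text{ full}}I_C\Big)\cup\bigcup_{C\text{ full}}U_C .
\]
This set contains the supports of the $\pi_i$, so $\hX/w\in\conv U$.

\emph{Step 2: the used states of $L=L_C$ form a chain.} Suppose that two strategies in the support of $\pi_i$ are incomparable on $L$. They are interior, and flipping $A_0$ in both replaces their restrictions to $L$ by the maximum and the minimum. This contradicts the choice of $\pi_i$. So these restrictions form a chain, and each is a level set $\{t\in L:x_{i,t}>\theta\}$.

Let $u,v$ be interior strategies in the supports of $\pi_i,\pi_j$, with levels $\theta\le\theta'$. On $A_0=\{t\in L:u_t<v_t\}$ we have $x_{j,t}>\theta'\ge\theta\ge x_{i,t}$, hence $m_{j,t}>m_{i,t}$ by \eqref{eq:sign}. But $A_0$ can be added to $u$ and removed from $v$, so $\sum_{A_0}m_{i,t}\ge0\ge\sum_{A_0}m_{j,t}$. Thus $A_0=\emptyset$ and $v_L\le u_L$.

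\emph{Step 3: $U$ is closed.} Only pairs $u,v\in U$ with at least two blocks need checking. By Lemma~\ref{lem:block}(b), they differ only inside one component $C$. Their recombinations give at least four strategies that agree outside $C$. One of these is interior to $C$, so all lie in $V_C$. By Lemma~\ref{lem:comp}(a), none is interior to another component.

Suppose that $C$ is full. Comparable strategies have at most one block, so $u$ and $v$ are interior and belong to $U_C$. By Step~2 they have at most one block in $L_C$, so $C$ has a switch. A recombination takes the state of each part from $u$ or from $v$, and hence stays in $U_C$.

Suppose that $C$ is not full. Then $u\in G_i$ and $v\in G_j$ for some $i,j$, and the strategies outside $V_C$ vanish on $C$. By Lemma~\ref{lem:comp}(b), every covering pair in $C$ is exclusive. So, with $W=\{v'_C:v'\in V_C\}$, links that cross in $W\cup\{0\}$ also cross in $V$, and Lemma~\ref{lem:nest} applies to $W$.

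Write $x_i$ as a combination of all the elements of $G_i$ with positive coefficients of sum $w_i$. Let $\omega_i>0$ be the mass put on $V_C$. The restriction of $x_i$ to $C$ minimizes $\ip{m_i}\cdot$ on $\omega_i\conv W$. Do the same for $j$, and assume by symmetry that $\omega_i\ge\omega_j$. By \eqref{eq:sign} and Lemma~\ref{lem:nest}, the face of $\conv W$ given by $G_i\cap V_C$ contains $(x_j)_C/\omega_j$, and hence contains $v_C$. So $u,v\in G_i$. Their recombinations lie in $G_i$, and therefore in $U$.

\emph{Step 4: acceptability.} It remains to treat $v\in U_C$ when $C$ has a switch. By the product structure, a state used by $j$ minimizes $\ip{m_j}\cdot$ among the states of its part. For $v'\in I_C$, summing over the parts gives $\rho(v'-v)\ge0$.

Now let $v'_C=\one$. Let $\alpha_j$ be $w_j$ times the probability under $\pi_j$ of the pattern $\one$ on $C$, so that $x_{j,t}\ge\alpha_j$ on $C$. Among the players whose support meets $I_C$, let $i$ have the least $\alpha_i$. Let $u$ be an interior strategy in her support with the largest state on $L_C$. We claim that, for each part $P$,
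\begin{equation}\label{eq:saving}
\ip{m_i}{(\one-u)_P}\le\rho\big((\one-v)_P\big).
\end{equation}
If $i$ uses $v_P$, the left side equals $\ip{m_i}{(\one-v)_P}$ and \eqref{eq:saving} follows. Otherwise, let $j$ use $v_P$. Every state of $P$ used by $i$ is then at most $u_P$: on a switch she uses only one state, and on $L_C$ this is the choice of $u$. So wherever $u_P$ vanishes, $x_{i,t}=\alpha_i\le\alpha_j\le x_{j,t}$. By \eqref{eq:sign},
\[
\ip{m_i}{(\one-u)_P}\le\ip{m_j}{(\one-u)_P}\le\ip{m_j}{(\one-v)_P},
\]
which proves \eqref{eq:saving}. Since $u$ and $v$ agree outside $C$, we obtain $\rho(v'-v)\ge\ip{m_i}{v'-u}\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (iii)$\Rightarrow$(i)]
First take the game above, and put $Z=X^*-\hX$. Let $U'$ be the set of minimizers of $\ip{c(X^*)}\cdot$ in $V$. Couple $\hX/w\in\conv U$ and $X^*/w\in\conv U'$ by Lemma~\ref{lem:couple}. Every pair in the support satisfies
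\[
\ip{c(X^*)}{v-u}\le0\le\rho(v-u).
\]
A changed link with $Z_t<0$ or $Z_t>\mu$ contributes strictly more to the left side than to the right side. So whenever $u\ne v$, some link with $0<Z_t\le\mu$ is changed. For every link $s$, it follows that
\[
|Z_s|\le w\Pr(u\ne v)\le\sum_{t:\,0<Z_t\le\mu}Z_t\le|E|\,\mu .
\]

Under (iii), both games split over the sets $E_k$. After rescaling by $B$, the game on $E_k$ has the above form, with weights $w_i\lambda_k(K_i)$. For $t\in E_k$ we have $B_{tt}\lambda_k(K_i)\le1$, because $K_i\subset[0,1]^T$. Hence $|Z_t|\le B_{tt}|E_k|\max_iw_i\lambda_k(K_i)\le T\mu$.
\end{proof}

\begin{remark}
The factor $T$ cannot be lowered below $T-1$. Let each strategy omit exactly one of $T\ge2$ links. Take $n\ge T$ equal players, $c_t(X)=X$ for $t<T$, and $c_T(X)=1+\varepsilon X$. As $\varepsilon\to0$, we get $X_t^*\to1$ and $\hX_t\to n/(n+1)$ for $t<T$. The gap on link $T$ tends to $(T-1)/(n+1)$.
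\end{remark}

\section{Obstructions to Uniform Convergence}\label{sec:nec}

\subsection{Steep Links and Players of Two Sizes}

Fix $S\subset\T$ and $q\in\R^T$. For a shape $K$, let $K_S=\{x_S:x\in K\}$. For $y\in K_S$, put
\[
\varphi_K(y):=\min\{\ip qx:x\in K,\ x_S=y\},
\]
and let $\A_K(y)$ be the set of minimizers. The function $\varphi_K$ is convex and lower semicontinuous. It is continuous on $K_S$ if $|S|=1$ or if $K$ is a polytope.

\begin{lemma}\label{lem:steep}
Let $K,K'\in\K$, and suppose that $|S|=1$ or that both shapes are polytopes. Let $p\in\R^S$, $\tau,\tau'\ge0$ and $0<\eta<1$. Let $y$ and $y'$ be the Euclidean projections of $\tau p$ on $K_S$ and of $\tau'p$ on $K'_S$. Put $\bar K=\eta K+(1-\eta)K'$ and $\bar y=\eta y+(1-\eta)y'$. For every $\mu$,
\[
\Daff_\K(\mu)\ge\operatorname{dist}_\infty\big(\eta\A_K(y)+(1-\eta)\A_{K'}(y'),\ \A_{\bar K}(\bar y)\big),
\]
where $\operatorname{dist}_\infty$ is the least sup-norm distance between points of the two sets. In particular, if $\Daff_\K(\mu)\to0$, then
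\begin{equation}\label{eq:add}
\varphi_{\bar K}(\bar y)=\eta\varphi_K(y)+(1-\eta)\varphi_{K'}(y').
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu\to\infty$. Take $n=\lceil\eta\tau\nu+\sqrt\nu\rceil$ players of shape $K$ and weight $w=\eta/n$. Then $w\to0$, $1/(\nu w)\to\tau$ and $\nu^2w\to\infty$. Form a second group in the same way from $K'$, $\tau'$ and $1-\eta$.

Set $\sigma_t=\nu^2$ on $S$ and $\sigma_t=1/\nu$ elsewhere. Set $\gamma=q-\nu p$, with $p$ extended by zero. Each player of the first group plays $w\xi$, where $\xi$ minimizes $\ip\gamma\xi+\frac w2\sum_t\sigma_t\xi_t^2$ on $K$. The second group plays likewise. Let $\hX$ be the resulting load, and define
\[
c_t(X)=\gamma_t+\sigma_t(X-\hX_t).
\]
Then $m_{i,t}=\gamma_t+\sigma_tx_{i,t}$, so the profile is an NE. Up to a constant, the function minimized by $\xi$ is
\[
\ip q\xi+\tfrac12\nu^2w\,\|\xi_S-p/(\nu w)\|_2^2+O(1/\nu).
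\]
Hence $\xi_S\to y$ and $\ip q\xi\le\varphi_K(\xi_S)+O(1/\nu)$. By continuity, the limit points of $\xi$ lie in $\A_K(y)$. So those of $\hX$ lie in $\eta\A_K(y)+(1-\eta)\A_{K'}(y')$.

The Wardrop load minimizes on $\bar K$ a function of the form
\[
\ip qX+\tfrac12\nu^2\|X_S-\hX_S-p/\nu\|_2^2+O(1/\nu),
\]
whose value at $\hX$ is bounded. Thus $X^*_S\to\bar y$, and the same argument places the limit points of $X^*$ in $\A_{\bar K}(\bar y)$. This proves the inequality. If the distance is zero, the two compact sets meet, which gives \eqref{eq:add}.
\end{proof}

\begin{lemma}\label{lem:half}
If $V\subset\{0,1\}^T$ violates \textup{(C1)}, then $\Daff_{\{\conv V\}}(\mu)\ge1/2$ for every $\mu$.
\end{lemma}

\begin{proof}
Let the edge $[u,v]$ trade the crossing links $a,b$, and put $S=\{a,b\}$. The vectors $q$ whose set of minimizers is $[u,v]$ form a nonempty open subset of $(v-u)^\perp$. Two strategies with the same pattern on $S$ do not differ by a nonzero multiple of $v-u$. So a generic such $q$ has unique minimizers $u'$ and $v'$ among the strategies with patterns $(0,0)$ and $(1,1)$.

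Apply Lemma~\ref{lem:steep} with $K=K'=\conv V$, $p=(1,1)$, $\tau=0$, $\tau'=1$ and $\eta=1/2$. The two sets are the points $(u'+v')/2$ and $(u+v)/2$. These are half-integral, and they are distinct because $[u,v]$ is a face.
\end{proof}

\subsection{Necessity of the Conditions}

We use an elementary observation. \emph{If the links split into two sets such that no edge of a polytope changes links of both, then the polytope is the product of its two projections.} Indeed, a vertex that minimizes $(q_1,q_2)$ has no improving edge for $(q_1,0)$ or for $(0,q_2)$, so it minimizes both. The polytope and the product thus have the same support function.

\begin{proof}[Proof of Theorem~\ref{thm:main}, (ii)$\Rightarrow$(iii)]
\emph{Step 1: every shape is a rescaled $0/1$ polytope.} Let $\beta_t=\max_Kx_t>0$. Apply \eqref{eq:add} with $K'=K$, $S=\{t\}$, $p=1$, $\tau=0$, $\tau'=1$ and any $\eta$. It shows that $\varphi_K$ is affine on $[0,\beta_t]$ for every $q$. So every linear function attains its minimum on one of the faces $x_t=0$ and $x_t=\beta_t$, and $K$ is the convex hull of these faces. All extreme points of $K$ therefore lie in $\prod_t\{0,\beta_t\}$.

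Drop the zero coordinates and rescale the others. This gives a shape $\conv V$, whose gap for affine costs also tends to zero. By Lemma~\ref{lem:half}, $V$ satisfies (C1). Write it as a product of indecomposable factors. Each factor inherits (C1) and \eqref{eq:add}.

\emph{Step 2: every factor satisfies \textup{(C2)}.} Let $V$ now be one factor, and suppose that $a,a',b_0$ violate (C2). The strategies fall into three nonempty classes $P\in\{01,10,11\}$ according to $(v_a,v_{a'})$. Let $R$ be the set of links that vary on each class. It does not contain $a$.

The link $b_0$ varies on the classes $01$ and $10$. Take strategies with patterns $(1,1,0)$ and $(0,1,1)$ on $(a,a',b_0)$. By Lemma~\ref{lem:block}, they recombine into a strategy with pattern $(1,1,1)$. So $b_0\in R$.

Fix $b\in R$, which crosses both $a$ and $a'$, and fix $q$. Put
\[
\delta_P(q):=\min_{v\in P,\,v_b=1}\ip qv-\min_{v\in P,\,v_b=0}\ip qv .
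\]
For strategies of classes $01$ and $10$ that differ on $b$, the link $b$ is not in the block of $a,a'$. Exchanging its block between minimizers gives $\delta_{01}\le\delta_{10}$ and $\delta_{10}\le\delta_{01}$. The same exchange between the patterns $(1,1,0)$ and $(0,1,1)$ gives $\kappa:=\delta_{01}-\delta_{11}\ge0$.

Take $S=\{a,a',b\}$ and $K=\conv V$. Then $K_S$ is a prism, and $\varphi_K$ is the convex envelope of its values at the six vertices. These values are those of an affine function $\ell$, plus $\kappa$ at $(1,1,0)$. Hence
\[
\varphi_K(y)=\ell(y)+\kappa\max(0,\ y_a+y_{a'}-1-y_b).
\]
Apply \eqref{eq:add} with $p=(1,1,\frac12)$, $\tau=\frac12$, $\tau'=1$ and $\eta=\frac12$. Both $\tau p$ and $\tau'p$ lie in the prism, and we get $\kappa/8=\kappa/4$. So $\kappa=0$. The three numbers $\delta_P(q)$ thus coincide, and their common value is
\[
\delta(q):=\min_{v_b=1}\ip qv-\min_{v_b=0}\ip qv .
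\]

A link $s\notin R$ is constant on some class, so $\delta$ does not depend on $q_s$. On the other hand, if an edge $[u,v]$ has $v_b-u_b=1$, then $\delta(q)=\ip q{v-u}$ near any $q$ exposing this edge. Hence $u_s=v_s$. So no edge changes both a link of $R$ and a link outside $R$, and $V$ is a product. This contradicts indecomposability.

\emph{Step 3: factors of different shapes are disjoint or proportional.} Suppose that link $t$ varies on $K,K'\in\K$, whose coordinatewise maxima are $\beta$ and $\beta'$. Let $E$ and $E'$ be the link sets of their factors containing $t$. For $S=\{t\}$, let $\theta_t(q)$ and $\theta'_t(q)$ be the slopes of the affine functions $\varphi_K$ and $\varphi_{K'}$.

Apply \eqref{eq:add} with $p=1$, $\tau=0$, $\tau'=1$ and $\eta=\frac12$. It says that moving some load on $t$ from $K'$ to $K$ does not lower the total value. So $\theta_t\ge\theta'_t$, and by symmetry $\theta_t=\theta_t'$.

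Let $[u,v]$ be an edge of $K$ with $v_t>u_t$. On an open set of vectors $q$, we have $\theta_t(q)=\ip q{v-u}/\beta_t$. On a smaller open set, $\theta'_t(q)=\ip q{v'-u'}/\beta'_t$ for two vertices $u',v'$ of $K'$ that agree outside $E'$. Therefore every link $s$ changed by the edge lies in $E'$ and satisfies $\beta'_s/\beta_s=\beta'_t/\beta_t$.

By indecomposability, repeating this argument reaches every link of $E$. With the symmetric argument, $E=E'$ and $\beta'_s/\beta_s$ is constant on $E$. For generic $q$, the minimizing vertex of either shape uses $s\in E$ exactly when $\theta_s(q)<0$. So the two factors have the same $0/1$ strategies and are proportional. This gives (iii).
\end{proof}

Since (i) trivially implies (ii), Theorem~\ref{thm:main} is proved.

\section{Application to Networks}\label{sec:net}

A \emph{network} is a finite acyclic directed multigraph with an origin $O$ and a destination $D$, in which every link lies on a \emph{route}, that is, a path from $O$ to $D$. All players have as shape the polytope of unit flows, and $\Delta$ denotes the resulting uniform gap. A network is \emph{series-parallel} if it is built from single links by series and parallel compositions.

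\begin{definition}\textbf{Ladder.}\label{def:ladder}
A \emph{ladder} has two node-disjoint directed paths, the \emph{rails}, each of which may be a single node. The upper rail runs from $r_1=O$ to $r_n$ through $r_1,\dots,r_n$ in this order. The lower rail runs from $s_1$ to $s_n=D$ through $s_1,\dots,s_n$ in this order. Consecutive nodes in either list may coincide. For each $k$, a series-parallel network $H_k$, called a \emph{rung}, leads from $r_k$ to $s_k$. The rungs and the rails are otherwise disjoint.
\end{definition}

A series-parallel network is a ladder with one rung. The Wheatstone network has rails $O\to r$ and $s\to D$, and rungs $O\to s$, $r\to s$ and $r\to D$.

\begin{theorem}\label{thm:net}
Consider a network with at least two routes. Under Assumption~\ref{as:cost}, for $0<\mu\le1$:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item if it is series-parallel, then $\frac\mu{1+2\mu}\le\Delta(\mu)\le\mu$;
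\item if it is a series composition of ladders but is not series-parallel, then $\frac{2\mu}{1+2\mu}\le\Delta(\mu)\le2\mu$;
\item otherwise $\Delta(\mu)\ge\frac12$, even when the costs are restricted to be positive and affine.
\end{enumerate}
In cases \textup{(a)} and \textup{(b)}, every NE with weights at most $\mu$ satisfies $\hX_t\le X^*_t+\mu$ on every link.
\end{theorem}

\subsection{Bounds on Ladders}

\begin{proposition}\label{prop:ladder}
On a ladder with weights at most $\mu$, every NE satisfies $-\mu\le X^*_t-\hX_t\le2\mu$ for all $t$. With a single rung, the upper bound improves to $\mu$.
\end{proposition}

\begin{proof}
Let $H$ be a rung, or a network in the series-parallel decomposition of a rung. Let $z(H)$ be the flow of $X^*-\hX$ through $H$, and $f_j(H)$ that of $x_j$. Let $\ell^*(H)$ and $\ell_j(H)$ be the lengths of a shortest path through $H$ for $c(X^*)$ and for $m_j$. Paths in the support of $X^*$, or of $x_j$, are shortest for the corresponding lengths.

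In a series-parallel network, two links on a common route are separated by a series composition. Two routes that use one of them each can exchange their parts in this composition, so they do not span an edge. Thus edges trade only exclusive links, and Lemma~\ref{lem:nest} applies. Call \emph{leader} of a rung a player $i$ with the largest flow through it. She then uses every link of the rung that carries Nash flow.

By induction on the decomposition, of two flows through $H$ with different values, the larger one is strictly larger on every link of some path through $H$. Apply this to $X^*$ and $\hX+x_j$, and then to $\hX$ and $X^*$. With \eqref{eq:box}, we get for any player $j$ and for the leader $i$:
\begin{equation}\label{eq:ab}
z(H)>f_j(H)\ \Rightarrow\ \ell^*(H)>\ell_j(H),\qquad\quad
z(H)<0\ \Rightarrow\ f_i(H)>0\text{ and }\ell_i(H)>\ell^*(H).
\end{equation}

\emph{Inside a rung.} Let $H$ be the parallel composition of $H'$ and $H''$. If $z(H')<0$ and $z(H'')>f_i(H'')$, then
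\[
\ell^*(H')<\ell_i(H')\le\ell_i(H'')<\ell^*(H'')\le\ell^*(H'),
\]
which is impossible. So $z(H')\ge\min(0,z(H)-f_i(H''))$ and $z(H'')\le\max(z(H),\mu)$, and the same holds with $H',H''$ exchanged. As we descend the decomposition, $\min(0,z)-f_i$ therefore never decreases, and $\max(z,\mu)$ never increases. For a link $t$ of the rung $H_k$, with $z_k=z(H_k)$, this gives
\begin{equation}\label{eq:rung}
\min(0,z_k)-f_i(H_k)\le X^*_t-\hX_t\le\max(z_k,\mu).
\end{equation}
With a single rung, $z_1=0$ and the proof is complete.

\emph{Between rungs.} We have $\sum_kz_k=0$. Let $z_l<0$ and let $i$ lead $H_l$. We claim that
\begin{equation}\label{eq:rail}
\sum_{k<l}z_k\le\sum_{k<l}f_i(H_k),\qquad\sum_{k>l}z_k\le\sum_{k>l}f_i(H_k).
\end{equation}
Reversing the network exchanges these inequalities, so we prove the first. Put $F_h=\sum_{k\le h}(z_k-f_i(H_k))$, with $F_0=0$. If $F_{l-1}>0$, choose $j<l$ such that $F_{j-1}\le0$ and $F_j,\dots,F_{l-1}>0$. Then $z_j>f_i(H_j)$. Moreover $X^*>\hX+x_i$ on the lower rail from $s_j$ to $s_l$, and $X^*<\hX$ on the upper rail from $r_j$ to $r_l$.

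Compare two ways from $r_j$ to $s_l$: through $H_j$ and the lower rail, or through the upper rail and $H_l$. Wardrop flow takes the first way, and player $i$ takes the second. By \eqref{eq:box} and \eqref{eq:ab}, the first is strictly longer for $c(X^*)$ than for $m_i$, and the second is strictly shorter. This is the same contradiction as before, and \eqref{eq:rail} follows.

Adding the inequalities in \eqref{eq:rail} gives $z_l-f_i(H_l)\ge-\mu$. So the left side of \eqref{eq:rung} is always at least $-\mu$. If a partial sum $\sum_{k\le h}z_k$ is positive, apply \eqref{eq:rail} to the first $l>h$ with $z_l<0$: the sum is at most $\mu$. By symmetry, all partial sums lie in $[-\mu,\mu]$. This bounds the gap on the rails by $\mu$, and gives $z_k\le2\mu$ in \eqref{eq:rung}.
\end{proof}

\subsection{The Remaining Networks}

\begin{proposition}\label{prop:graph}
If the routes of a network satisfy \textup{(C1)}, the network is a series composition of ladders.
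\end{proposition}

\begin{proof}
Call two links \emph{opposite} if they lie on two internally disjoint paths with the same ends, one on each. A common prefix and suffix extend these paths to two routes. They are the only routes in their union, so they span an edge. Thus (C1) implies:
\begin{quote}
(P) If two opposite links lie on a common route, every route contains one of them.
\end{quote}
Fix a topological order of the nodes. Let the head of $a$ precede the tail of $b$. If a route through $a$ and a route through $b$ share no node from the head of $a$ to the tail of $b$ inclusive, then $a$ and $b$ are opposite.

Property (P) passes to series factors, so assume that no inner node lies on all routes. As long as possible, merge parallel links and suppress nodes of in-degree and out-degree one. This preserves (P) and the assumption. The original network is recovered by substituting series-parallel networks for links. If a single link remains, we are done.

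Otherwise, in the reduced network, let $\UU$ be the set of nodes with a unique path from $O$, and $\LL$ the set of nodes with a unique path to $D$. These sets are disjoint. The set $\UU$ spans a tree rooted at $O$, which contains the first inner node.

\emph{Step 1: $\UU$ and $\LL$ are paths.} Let $g\ne O$ be a leaf of $\UU$, entered by the link $a$. It has at least two successors, none of them in $\UU$. Let $h$ be the first one and $h'$ another. The only path from $g$ to $h$ is the direct link, so some path $\Pi$ from $O$ to $h$ avoids $g$.

Let $b$ leave $h$. A route through $g\to h'$ and a route through $\Pi$ and $b$ show that $a$ and $b$ are opposite. They lie on a common route through $g\to h$. By (P), \emph{every route meets $g$ or $h$}.

We show that $h\in\LL$. If not, follow the forced path from $h$ to the first node $k$ of out-degree at least two, and let $b,b'$ leave $k$. Some route avoids $k$. It avoids the whole forced path, so it meets $g$. Comparing it with a route through $\Pi$ and $b$ shows that $a$ and $b$ are opposite. They lie on a common route, but a route through $\Pi$ and $b'$ contains neither. This contradicts (P).

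Suppose that $\UU$ has a second leaf $g_2$, with first successor $h_2$ and another successor $h_2'$. A route through $g_2\to h_2'$ avoids $g$, so it meets $h$. Hence $h_2$ strictly precedes $h$, and by symmetry $h$ strictly precedes $h_2$, which is absurd. So $\UU$ is a path from $O$ to $g$. In the same way, $\LL$ is a path from a node $\bar g$ to $D$. The last predecessor $\bar h$ of $\bar g$ lies in $\UU$, and every route meets $\bar g$ or $\bar h$.

\emph{Step 2: there are no other nodes.} Otherwise let $k$ be the first node outside $\UU\cup\LL$. It has two predecessors $r,r'\in\UU$, with $r$ before $r'$. Let $a$ enter $r'$. The forced path from $k$ stays outside $\UU\cup\LL$ and reaches a node with two outgoing links $b,b'$.

Compare the route along $\UU$, $g\to h$ and $\LL$ with a route through $r\to k$ and $b$: the links $a$ and $b$ are opposite. A route through $r'\to k$ and $b$ contains both. A route through $r\to k$ and $b'$ contains neither. This contradicts (P).

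\emph{Step 3: the rungs are ordered.} Every link off the two paths now goes from $\UU$ to $\LL$. Suppose that there are links $r\to s'$ and $r'\to s$, with $r$ strictly before $r'$ and $s$ strictly before $s'$. The route through $r\to s'$ avoids $g$ and $\bar g$, so it meets $\bar h$ and $h$.

Take a link $a$ of $\UU$ between $r$ and $r'$, and a link $b$ of $\LL$ between $s$ and $s'$. They are opposite, since they lie on the paths from $\bar h$ to $h$ through $g\to h$ and through $\bar h\to\bar g$. The route through $r'\to s$ contains both, and the route through $r\to s'$ contains neither. This contradicts (P).

So the reduced network is a ladder whose rungs are single links. Since no inner node lies on all routes, its extreme rungs are $O\to\bar g$ and $g\to D$.

\emph{Step 4: rail links are replaced by paths.} Let $a$ be a link of $\UU$, and $b$ the last link of $\LL$. The routes through the two extreme rungs make them opposite, and the route through $g\to h$ contains both. Suppose that the network substituted for $a$ is not a path. Then it has an avoidable link $a_1$. Take any link $b_1$ of the network substituted for $b$. The pair $a_1,b_1$ violates (P) in the original network, because some route through the last rung avoids both. The lower rail is symmetric. Hence the original network is a ladder.
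\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Both games split over series factors. So the upper bounds and the last assertion follow from Proposition~\ref{prop:ladder}.

Part (c) follows from Proposition~\ref{prop:graph} and Lemma~\ref{lem:half}. To make the costs positive, add to each link a large multiple of the difference between the topological ranks of its ends. This adds the same constant to every route.

For the lower bounds in (a) and (b), take $n=\lceil1/\mu\rceil$ equal players, so that $1/(n+1)\ge\mu/(1+2\mu)$. We embed the examples of Pigou and Braess. Connecting links get cost $0$, and all links outside the embedding get a large constant cost.

In (a), give costs $X$ and $1$ to two internally disjoint paths with the same ends. The first has Wardrop load $1$ and Nash load $n/(n+1)$.

In (b), we use the fact that a network which is not series-parallel contains a subdivision of the Wheatstone network \cite{Duf,VTL}. Give cost $X$ to each rail, $1$ to each outer rung and $0$ to the middle rung. Each rail has Wardrop load $1$ and Nash load $n/(n+1)$. So the gap on the middle rung is $2/(n+1)$.

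These equilibrium loads are unique. Indeed, an NE for affine costs minimizes $\sum_t\big(\int_0^{X_t}c_t+\frac12c_t'\sum_ix_{i,t}^2\big)$. This function is strictly convex in the flows on the links of cost $X$, and these determine the other flows. The same argument applies to $X^*$. Finally, add $\varepsilon X$ to every cost so that Assumption~\ref{as:cost} holds, and let $\varepsilon\to0$. Limits of equilibria are equilibria, so the gaps converge to the values above.
\end{proof}

\section*{Conclusion}

For players without utilities and with avoidable links, the geometry of the feasibility sets decides whether small players suffice to justify the Wardrop loads. When they do, the error is at most linear in the largest weight for all differentiable, convex, strictly increasing costs. When they do not, affine costs and two sizes of players already produce a constant error, so any bound that vanishes with the weights must depend on the costs. We have not treated individual utilities, or links whose load varies but cannot vanish. For networks with directed cycles, Theorem~\ref{thm:main} applies to the convex hull of the routes, but a description in terms of the graph remains to be found.

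\end{document}
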